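# Free vertices: rounding light MAX CUT instances beyond the O'Donnell–Wu curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $1/2<c<t_0\simeq0.84458$, and consider graphs whose MAX CUT semidefinite relaxation has value at least a fraction $c$ of the total edge weight. In this range Zwick's outward rotations improve on hyperplane rounding. O'Donnell and Wu later determined the best fraction $S(c)$ that can be guaranteed in the limit of large graphs. For every fixed $c$ in the range, we give a randomized polynomial time algorithm whose expected cut exceeds $S(c)$ on every such graph. The margin is $\Omega(d^{-1/2})$ for simple unweighted graphs of maximum degree $d$, $\Omega(d^{-2/3})$ for weighted graphs of maximum degree $d$, and $\exp(-O(\sqrt{\log n}))$ for arbitrary weighted graphs on $n$ vertices. The first two margins are optimal up to constant factors depending on $c$: exceeding them by a large enough factor is Unique-Games-hard under randomized reductions.

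## 1 Introduction

Hyperplane rounding, introduced by Goemans and Williamson [GW95], approximates MAX CUT to within $\alpha\simeq0.87856$. Let $A$ be the value of their relaxation divided by the total edge weight. Zwick [Zwi99, Theorem 3.3] used outward rotations to obtain a ratio $\alpha_{\rm ROT}(A)>\alpha$ for $1/2<A<t_0\simeq0.84458$. Instances in this range are called *light*.

Feige and Langberg [FL06] improved Zwick's guarantee with the more general RPR² rounding. Its behavior near $A=1/2$ was settled in [CW04] and [KO09]. O'Donnell and Wu [OW08] then found the entire integrality gap curve $S(A)\ge A\,\alpha_{\rm ROT}(A)$. For every fixed $\varepsilon>0$, they showed that a fraction $S(A)-\varepsilon$ of the weight can be cut in polynomial time, and that $S(A)+\varepsilon$ is Unique-Games-hard. (A proof of the Unique Games Conjecture has since been announced [Ope26].) A further improvement of Zwick's theorem can therefore only be expected to have a margin that depends on the graph.

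Such margins have been studied for the ratio $\alpha$, which corresponds to the endpoint $A=t_0$. For maximum degree $d$, Feige, Karpinski and Langberg [FKL02] obtained $\alpha+\Omega(d^{-4})$, and Hsieh and Kothari [HK23] obtained $\alpha+\Omega(1/(d^2\log d))$. Buhai et al. [BGH+26] reached $\alpha+\Omega(1/(d\log d))$ and proved hardness at $\alpha+O(\log^2d/d)$. Ghosh [Gho26] removed one logarithm from the hardness bound. At $t_0$ the right margin is thus about $1/d$, with or without weights. For fixed $A<t_0$ and large $d$, these ratios fall short of $S(A)/A$.

We determine the order of the best margin over $S$ at every point of the light range. It is much larger than at the endpoint, and weights change its exponent. Figure 1 lists the results.

| graphs | fraction cut (Theorem 3.4) | Unique-Games-hard (Theorem 4.5) |
|---|---|---|
| simple unweighted, maximum degree $d$ | $S(c)+\Omega(d^{-1/2})$ | $S(c)+O(d^{-1/2})$ |
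| weighted, maximum degree $d$ | $S(c)+\Omega(d^{-2/3})$ | $S(c)+O(d^{-2/3})$ |
| weighted, $n$ vertices | $S(c)+e^{-O(\sqrt{\log n})}$ | |

*Figure 1: Results for fixed $1/2<c<t_0$ and graphs with $A\ge c$. The constants depend on $c$ and the reductions are randomized.*

The reason for the larger margin is that, below $t_0$, the optimal rounding function is continuous at the origin. It leaves a constant fraction of the vertices far from both sides of the cut. We call these vertices *free*, and we show how to use their remaining freedom.

## 2 Fractional rounding

RPR² rounding chooses a standard Gaussian vector $g$ and gives the vertex with vector $v_i$ the fractional value $f(g\cdot v_i)$. Outward rotations correspond to particular choices of $f$. In this section we establish the properties of the best choice that we need.

Let $\mathcal F$ be the set of odd measurable functions $f:\mathbb R\to[-1,1]$ that are nonnegative on $(0,\infty)$, viewed in $L^2$ of the Gaussian measure. With $\xi$ a standard normal variable, let
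$$U_rf(t)=E\,f(rt+\sqrt{1-r^2}\,\xi),\qquad F_f(r)=\langle f,U_rf\rangle=\sum_{k\text{ odd}}\hat f_k^2r^k ,$$
where the $\hat f_k$ are the Hermite coefficients. The function $F_f$ is odd and continuous on $[-1,1]$. If $f\neq0$ it is strictly convex on $[0,1]$, since $f$ is bounded and hence not linear. Also $|F_f(r)-F_{\tilde f}(r)|\le2\|f-\tilde f\|$.

For $0<a\le r\le1$, define
$$\Phi_a(f,r)=\frac{(1+a)F_f(r)-(r-a)F_f(1)}{1+r},\qquad s(a)=\min_{a\le r\le1}\ \max_{f\in\mathcal F}\Phi_a(f,r).$$
The O'Donnell–Wu curve is $S(c)=(1+s(2c-1))/2$. (They maximize over increasing odd functions. By their rearrangement theorem [OW08, Theorem 4.4], the value is the same.)

Put
$$R_f(r)=\frac{F_f(r)+F_f(1)}{1+r},\qquad m_f=\min_{0\le r\le1}R_f(r),\qquad \ell_f(r)=(1+r)m_f-F_f(1).$$
Then $0\le m_f\le1$, and
$$\Phi_a(f,r)=(1+a)R_f(r)-F_f(1),\qquad F_f(r)-\ell_f(r)=(1+r)(R_f(r)-m_f).\tag{1}$$
For $-1<r\le0$ we have $F_f(r)\ge rF_f(1)$, so $R_f(r)\ge R_f(0)$. The line $\ell_f$ therefore lies below $F_f$ on all of $[-1,1]$.

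Let $a_0=2t_0-1$. The optimality equation in the next proof appears in [OW08] and [BHPZ21].

**Lemma 2.1** *Let $0<a<a_0$.*

*(i) $\Phi_a$ has a unique saddle point $(f_a,r_a)$. It satisfies $f_a\ne0$ and $a<r_a<1$.*

*(ii) $r_a$ is the only minimizer of $R_{f_a}$ on $[0,1]$. The maximum of $\ell_f(a)$ over $\mathcal F$ is $s(a)$, and only $f_a$ attains it.*

*(iii) On $(0,a_0)$, the function $s$ is nondecreasing and $1$-Lipschitz, and $r_a$ is continuous in $a$.*

*(iv) $f_a$ is Lipschitz with constant $(1+a)/\big((r_a-a)\sqrt{1-r_a^2}\big)$.*

**Proof.** For $0<r<1$, let $\varphi_r$ be the density of two $r$-correlated standard normal variables. Then
$$F_f(r)=2\int_0^\infty\!\!\int_0^\infty\big(\varphi_r(x,y)-\varphi_r(x,-y)\big)f(x)f(y)\,dx\,dy,\tag{2}$$
and the kernel is strictly positive. Substitute $h=f^2$. As $\sqrt{h(x)h(y)}$ is concave in $h$ and $F_f(1)$ is linear in $h$, the function $\Phi_a$ is concave in $h$. It is norm continuous, hence weakly upper semicontinuous, on the weakly compact convex set $\{0\le h\le1\}$. It is continuous and quasiconvex in $r$, because $R_f$ is a convex function divided by a positive linear one. Sion's minimax theorem [Sio58] gives a saddle point $(f_a,r_a)$.

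If $f$ is the truncation of $t\mapsto\eta t$ to $[-1,1]$, then $\Phi_a(f,r)/\eta^2\to a$ uniformly in $r$ as $\eta\to0$. Hence $s(a)>0$ and $f_a\neq0$.

Both $\Phi_a(f,a)=F_f(a)$ and $\Phi_a(f,1)=aF_f(1)$ are maximized only by $f=\mathrm{sgn}$. But $R_{\rm sgn}(r)=\frac2\pi\arccos(-r)/(1+r)$ is the Goemans–Williamson ratio function, whose only minimizer is $a_0\in(a,1)$. So $r_a\notin\{a,1\}$.

The strictly convex function $F_{f_a}(r)+F_{f_a}(1)-(1+r)R_{f_a}(r_a)$ now has a local minimum of value $0$ at $r_a$. It is therefore positive elsewhere on $[0,1]$, and $r_a$ is the only minimizer of $R_{f_a}$.

Suppose that $f$ also maximizes $\Phi_a(\cdot,r_a)$. By (2) and the Cauchy–Schwarz inequality, the member of $\mathcal F$ with square $(f^2+f_a^2)/2$ does strictly better unless $f$ is a multiple of $f_a$. Since $\Phi_a$ is homogeneous in $f$ and $s(a)>0$, we get $f=f_a$. Saddle points form a product set, so (i) follows. Claim (ii) follows from $\ell_f(a)\le\Phi_a(f,r_a)$, which is an equality for $f_a$.

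By (ii), $s$ is a maximum of affine functions with slopes in $[0,1]$. If $a_k\to a$ and $r_{a_k}\to r$, then $\Phi_a(f,r)\le\lim s(a_k)=s(a)$ for every $f$, so $r=r_a$. This proves (iii).

Finally, the first order condition for maximizing $\Phi_a(\cdot,r_a)$ gives
$$f_a(t)=\min\Big\{1,\ \frac{1+a}{r_a-a}\,U_{r_a}f_a(t)\Big\}\qquad\text{for almost all }t>0.$$
As $U_rf$ is odd and $|(U_rf)'|\le(1-r^2)^{-1/2}$, we obtain (iv). ∎

The fluctuations of a vertex's neighbors will be measured by the second Hermite coefficient
$$q_f(r,t)=E\Big[f(rt+\sqrt{1-r^2}\,\xi)\,\frac{\xi^2-1}{\sqrt2}\Big].$$

**Lemma 2.2** *For every compact interval $\mathcal A\subset(0,a_0)$ there are constants $L$ and $0<\gamma<1/2$ with the following property. Given $a\in\mathcal A$ and $\varepsilon>0$, we can compute in time ${\rm poly}(1/\varepsilon)$ an $L$-Lipschitz function $f\in\mathcal F$, an interval $J\subseteq[\gamma,1-\gamma]$, and an interval $I\subseteq[0,\frac1{2L}]$ of length at least $\gamma$, such that:*

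*(i) $\ell_f(a)\ge s(a)-\varepsilon$.*

*(ii) $F_f(r)\ge\ell_f(r)+\gamma(1+r)$ for all $r\in[-1,1]\setminus J$.*

*(iii) On $J\times I$, the function $q_f$ has constant sign and $|q_f|\ge\gamma$.*

**Proof.** By Lemma 2.1, the functions $f_a$ with $a\in\mathcal A$ have a common Lipschitz constant $L$. The set $\mathcal F_L$ of $L$-Lipschitz members of $\mathcal F$ is compact.

Fix $b\in\mathcal A$. For $0<r<1$ we have $q_f(r,t)=\frac{1-r^2}{\sqrt2\,r^2}(U_rf)''(t)$. The function $U_{r_b}f_b$ is real analytic, bounded and nonconstant, so its second derivative is nonzero at some point of $(0,\frac1{2L})$. Let $I$ be a short interval around this point, and let $J$ be a short interval around $r_b$.

By continuity, (iii) holds with a common $\gamma$ for all $f\in\mathcal F_L$ in a neighborhood of $f_b$. So does (ii), by (1), Lemma 2.1(ii), and the inequality $R_f(r)\ge R_f(0)$ for $r\le0$. By compactness and the uniqueness of $f_b$, every $f\in\mathcal F_L$ satisfying (i) lies in this neighborhood once $|a-b|$ and $\varepsilon$ are small enough. Finitely many choices of $b$ cover $\mathcal A$, and we may always decrease $\varepsilon$. Thus $I$ and $J$ can be read from a finite table, and it remains to find $f\in\mathcal F_L$ satisfying (i).

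Let $\eta$ be a small multiple of $\varepsilon$. Consider odd step functions with value $\phi_k\in[0,1]$ on $[k\eta,(k+1)\eta)$ for $0\le k\le\eta^{-2}$, the last step extending to infinity. Require $\phi_0=0$ and $(\phi_k-\phi_{k+1})^2\le L^2\eta^2$. Each such function is within $O(\eta)$ of its piecewise linear interpolant, which lies in $\mathcal F_L$. One of them is within $O(\eta)$ of $f_a$. Since $F_f$ is $L^2$-Lipschitz for $f\in\mathcal F_L$, we may also restrict $r$ to a grid of spacing $\eta$, with error $O(\eta)$.

By (2), we must now maximize the minimum of polynomially many quadratic forms in $\phi$ whose off-diagonal coefficients are nonnegative. We use an observation familiar from [Zha00]. Replace $\phi_k\phi_l$ by the entries $X_{kl}$ of a positive semidefinite matrix, solve the resulting semidefinite program, and set $\phi_k=\sqrt{X_{kk}}$. As $\phi_k\phi_l\ge X_{kl}$, the constraints still hold and the objective does not decrease. We return the interpolant. ∎

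## 3 MAX CUT

Let $G$ be a simple graph on $n$ vertices with positive edge weights $w_{ij}$ and no isolated vertices. It is *unweighted* if all weights are $1$. Let $d$ be the largest number of neighbors of a vertex, $W$ the total weight, $W_i=\sum_jw_{ij}$, and $M$ the weight of a maximum cut. The relaxation is
$$Z=\max\Big\{\sum_{ij\in E}w_{ij}\frac{1-v_i\cdot v_j}2\ :\ v_i\in\mathbb R^n,\ v_i\cdot v_i=1\Big\}.$$
As in [Zwi99], let $A=Z/W$ and $B=M/W\le A$.

For $x\in[-1,1]^n$ put ${\rm adv}(x)=-\sum_{ij\in E}w_{ij}x_ix_j$. This function is multilinear. Rounding the coordinates one at a time therefore turns $x$ into a cut of weight at least $(W+{\rm adv}(x))/2$.

Fix $1/2<c_1\le c_2<t_0$ and assume that $A\ge c_1$. We apply Lemma 2.2 with $\mathcal A=[2c_1-1,2c_2-1]$. The symbol $\lesssim$ hides constants that depend only on $c_1$ and $c_2$.

Let $r_{ij}=-v_i\cdot v_j$. An edge is *good* if $r_{ij}\in J$, and *bad* otherwise. Build a matching greedily, in order of decreasing weight. Let $\nu$ be its weight, and let $\mu_i$ be the weight of the matching edge at $i$, or $0$ if there is none. Every edge satisfies $w_{ik}\le\max\{\mu_i,\mu_k\}$.

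We next define a coefficient $z_{ij}$ for each ordered pair of vertices. It is $0$ except in the following cases.

- If $G$ is unweighted, let $z_{ij}=d^{-1/2}$ whenever $ij$ is a good edge.
- Otherwise put $\tau=d^{-2/3}$, and let $z_{ij}=\tau/8$ whenever $ij$ is a good edge and
$$W_i\le W_j,\qquad w_{ij}\ge \frac{W_j}{8d},\qquad \mu_i\le\tau W_i .$$

In both cases $\sum_jz_{ij}^2\le1$, and for every edge $ik$ and every vertex $j$,
$$w_{ik}z_{ij}z_{kj}\le\frac{w_{ij}w_{kj}}{W_j}.\tag{3}$$
In the first case this follows from $W_j\le d$. In the second, $z_{ij}z_{kj}>0$ implies $w_{ik}\le\max\{\mu_i,\mu_k\}\le\tau W_j$. The left side is then at most $\tau^3W_j/64=(W_j/8d)^2/W_j$, as required.

The algorithm is given in Figure 2. We describe it in exact arithmetic. Inverse polynomial precision suffices, because $S$ is Lipschitz and the margin obtained is $\Omega(1/n)$.

> **Algorithm LIGHT-MAX-CUT**
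>
> 1. Solve the relaxation and let $a=2\min\{A,c_2\}-1$. Compute $f$ and $J$ by Lemma 2.2 with $\varepsilon=\varepsilon_0/n$, where $\varepsilon_0$ is a small constant.
> 2. Choose a standard Gaussian vector $g$ and let $x_i=f(g\cdot v_i)$. Call $i$ *free* if $|g\cdot v_i|\le\frac1{2L}$.
> 3. Construct three vectors $y\in[-1,1]^n$.
>    - (a) Let $y_i=h_i/W_i$, where $h_i=-\sum_jw_{ij}x_j$.
>    - (b) Give the two ends of each matching edge opposite random signs, independently for different edges. Let $y_i=0$ at unmatched vertices.
>    - (c) Make each vertex a *leader* or a *follower* by a fair coin, and choose independent standard normal variables $\xi_i$. For a leader let $y_i={\rm sgn}\,\xi_i$. For a follower let
>    $$y_i={\rm sgn}\Big(-\sum_{j\text{ leader}}z_{ij}\xi_j+\Big(1-\sum_{j\text{ leader}}z_{ij}^2\Big)^{1/2}\xi_i\Big).$$
> 4. For each of the three vectors, form $x'$ from $x$ by adding $y_i/2$ at every free vertex $i$, and round $x'$ to a cut. Return the heaviest of the three cuts.

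*Figure 2: The algorithm for light instances.*

A free vertex has $|x_i|\le1/2$, so $x'\in[-1,1]^n$. Move (a) is a fractional form of the local improvements of [FKL02], [HK23] and [BGH+26]. As in the last two papers, its analysis uses the positivity of entrywise powers of a Gram matrix. Move (c) combines the vectors with which Carlson et al. [CKL+21] extended Shearer's bound [She92] and a random split as in [BMO+15].

The main point of the analysis is that the triangles that harm move (c) are paid for by move (a) or by the slack in Lemma 2.2(ii). Move (b) deals with heavy edges.

Let $C$ be the weight of the returned cut, and let $W'$ be the total weight of the good edges. Put
$$\Gamma=2E[C]-W-\ell_f(a)W,\qquad \beta=\sum_{ij\text{ bad}}w_{ij}(1+r_{ij}).$$
Let $\Gamma_{\rm a},\Gamma_{\rm b},\Gamma_{\rm c}$ be the values of $E[{\rm adv}(x')-{\rm adv}(x)]$ for the three moves. The weighted average of the $r_{ij}$ is $2A-1\ge a$, and $\ell_f$ is nondecreasing. Lemma 2.2(ii) therefore gives
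$$E\,{\rm adv}(x)=\sum_{ij\in E}w_{ij}F_f(r_{ij})\ge\ell_f(a)W+\gamma\beta.$$
Also $\sum_{ij\in E}w_{ij}(1+r_{ij})=2AW\ge W$. Consequently,
$$\Gamma\ge\gamma\beta+\max\{\Gamma_{\rm a},\Gamma_{\rm b},\Gamma_{\rm c}\},\qquad W\le2W'+\beta.\tag{4}$$

For each ordered pair of adjacent vertices write
$$-v_j=r_{ij}v_i+\sigma_{ij}u_{ij},\qquad\sigma_{ij}=\sqrt{1-r_{ij}^2},$$
where $u_{ij}$ is a unit vector orthogonal to $v_i$. Let $N_i$ be the set of vertices joined to $i$ by good edges, and define
$$Q_i=\Big\|\sum_{j\in N_i}w_{ij}u_{ij}u_{ij}^{\mathsf T}\Big\|_F^2=\sum_{j,k\in N_i}w_{ij}w_{ik}(u_{ij}\cdot u_{ik})^2 .$$

**Lemma 3.1** $\ \beta\lesssim\Gamma$ *and* $\sum_iQ_i/W_i\lesssim\Gamma$.

**Proof.** Let $e=x'-x$ in move (a). As $e_ie_j\le(e_i^2+e_j^2)/2$,
$${\rm adv}(x')-{\rm adv}(x)\ \ge\ \sum_i\Big(e_ih_i-\frac{W_ie_i^2}2\Big)=\frac38\sum_{i\text{ free}}\frac{h_i^2}{W_i}.\tag{5}$$
In particular $\Gamma_{\rm a}\ge0$, so $\beta\lesssim\Gamma$ by (4).

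Condition on $g\cdot v_i=t\in I$. Then $i$ is free, and $h_i=\sum_jw_{ij}f(r_{ij}t+\sigma_{ij}\,g\cdot u_{ij})$. For unit vectors $u,u'$ we have $E[((g\cdot u)^2-1)((g\cdot u')^2-1)]=2(u\cdot u')^2$. Projecting $h_i$ onto the Hermite polynomials of degree two thus gives
$$E[h_i^2\mid t]\ \ge\ \Big\|\sum_jw_{ij}\,q_f(r_{ij},t)\,u_{ij}u_{ij}^{\mathsf T}\Big\|_F^2 .$$
By Lemma 2.2(iii), the terms with $j\in N_i$ add up to a matrix of squared norm at least $\gamma^2Q_i$. For the other terms, the Lipschitz condition gives $|q_f(r_{ij},t)|\le L\sigma_{ij}$, and $\sigma_{ij}^2\le2(1+r_{ij})$. By the triangle and Cauchy–Schwarz inequalities,
$$\gamma^2Q_i\le2E[h_i^2\mid t]+4L^2W_i\sum_{j\notin N_i}w_{ij}(1+r_{ij}).$$
Divide by $W_i$, integrate over $t\in I$ with the Gaussian measure, and sum over $i$. By (5) we get $\sum_iQ_i/W_i\lesssim\Gamma_{\rm a}+\beta\lesssim\Gamma$. ∎

**Lemma 3.2** $\ \nu\lesssim\Gamma$ *and* $\sum_{i,j}w_{ij}z_{ij}\lesssim\Gamma$.

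**Proof.** Let $\pi_{ij}$ be the probability that both $i$ and $j$ are free. They are both free whenever the projection of $g$ onto a plane containing $v_i$ and $v_j$ has length at most $\frac1{2L}$. Hence $\pi_{ij}\ge\pi_0$ for a constant $\pi_0>0$. In moves (b) and (c), the vector $y$ has mean zero and is independent of $g$. The expected gain is then
$$-\frac14\sum_{ij\in E}w_{ij}\pi_{ij}E[y_iy_j].$$
For move (b) this is at least $\pi_0\nu/4$, which proves the first claim.

For move (c), condition on the set of leaders. The signs of two $\rho$-correlated standard normal variables have correlation $\frac2\pi\arcsin\rho$. Two leaders are uncorrelated. A follower $i$ and a leader $j$ satisfy $-E[y_iy_j]\ge\frac2\pi z_{ij}$. Two followers $i,k$ satisfy $0\le E[y_iy_k]\le\sum_jz_{ij}z_{kj}$. Averaging over the leaders gives
$$4\Gamma_{\rm c}\ \ge\ \frac{\pi_0}{2\pi}\sum_{i,j}w_{ij}z_{ij}-\sum_{ik\in E}\sum_jw_{ik}z_{ij}z_{kj}.\tag{6}$$

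In each nonzero term of the last sum, $i,k\in N_j$. By (3), the terms with $|u_{ji}\cdot u_{jk}|\ge\gamma^2$ add up to at most $\gamma^{-4}\sum_jQ_j/W_j$.

For any other nonzero term, use
$$r_{ik}=-r_{ji}r_{jk}-\sigma_{ji}\sigma_{jk}\,u_{ji}\cdot u_{jk},\qquad \gamma^2\le r_{ji}r_{jk}\le1-\gamma .$$
It follows that $-1+\gamma^2\le r_{ik}<0$. Edges with $r_{ik}$ in this range are bad, and their total weight is at most $\beta/\gamma^2$. Since $\sum_jz_{ij}z_{kj}\le1$, these terms add up to at most $\beta/\gamma^2$.

By Lemma 3.1, the last sum in (6) is $\lesssim\Gamma$. As $\Gamma_{\rm c}\le\Gamma$, the second claim follows. ∎

The next lemma does not involve the degree. It shows that the numbers $Q_i$ can be small only if the graph is very large.

**Lemma 3.3** *If $\delta=\Gamma/W$ is positive and below a suitable constant, then $\log^2(1/\delta)\lesssim\log n$.*

**Proof.** By (4) and Lemma 3.1, we have $W'\ge W/4$. Let $W_i'=\sum_{j\in N_i}w_{ij}$, and put $\lambda_i=\sqrt{Q_i}/W_i'$ when $W_i'>0$. If $j\in N_i$ is chosen with probability $w_{ij}/W_i'$, then for every unit vector $e$,
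$$E(e\cdot u_{ij})^2\le\lambda_i,\tag{7}$$
because the operator norm is at most the Frobenius norm.

Let $T$ be the largest integer with $(\gamma/2)^T\ge\delta^{1/16}$, so that $T=\Theta(\log(1/\delta))$. Let $i_0,\dots,i_T$ be the stationary weighted random walk on the good edges, and put $u_k=u_{i_{k-1}i_k}$. By the Cauchy–Schwarz inequality and Lemma 3.1,
$$E\lambda_{i_k}=\frac{\sum_i\sqrt{Q_i}}{2W'}\le\frac{\sqrt{2W\sum_iQ_i/W_i}}{2W'}\lesssim\sqrt\delta .$$

Consider the event that $\lambda_{i_k}\le\delta^{1/4}$ for all $k$, and $|u_k\cdot u_l|\le\delta^{1/16}$ for all $k<l$. By (7) and Markov's inequality, it fails with probability $O(T\delta^{1/4}+T^2\delta^{3/8})$, which is at most $1/2$.

On good edges, $r_{ij}$ and $\sigma_{ij}$ are at least $\gamma$. So $|v_{i_k}\cdot u_k|\ge\gamma$, and on our event
$$|v_{i_l}\cdot u_k|\ge\gamma\,|v_{i_{l-1}}\cdot u_k|-(\gamma/2)^T\qquad(1\le k<l\le T).$$
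By induction, $|v_{i_l}\cdot u_k|\ge(\gamma/2)^{l-k+1}$. With probability at least $1/2$, there is therefore a vertex $j$, namely $i_T$, such that
$$\lambda_{i_{k-1}}\le\delta^{1/4}\quad\text{and}\quad|v_j\cdot u_k|\ge\delta^{1/16}\qquad\text{for }k=1,\dots,T.$$

For a fixed $j$, (7) shows that the $k$-th of these conditions has probability at most $\delta^{1/8}$, given $i_0,\dots,i_{k-1}$. A union bound over $j$ gives $1/2\le n\,\delta^{T/8}$, and the lemma follows. ∎

We can now prove the main result.

**Theorem 3.4** *For all $1/2<c_1\le c_2<t_0$ there are constants $\kappa,K>0$ with the following property. Let $c\in[c_1,c_2]$, and let $G$ be a graph with $A\ge c$, with $n$ vertices and maximum degree $d$. Then LIGHT-MAX-CUT runs in polynomial time, and the weight $C$ of its cut satisfies:*

*(i) $E[C]\ge\big(S(c)+\kappa d^{-1/2}\big)W$ if $G$ is simple and unweighted.*

*(ii) $E[C]\ge\big(S(c)+\kappa d^{-2/3}\big)W$ for arbitrary positive weights.*

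*(iii) $E[C]\ge\big(S(c)+e^{-K\sqrt{\log n}}\big)W$ for arbitrary positive weights.*

**Proof.** If $G$ is unweighted, Lemma 3.2 gives $W'/\sqrt d\lesssim\Gamma$. By (4) and Lemma 3.1, $W/\sqrt d\lesssim\Gamma$.

In the weighted case, orient each good edge $ij$ so that $W_i\le W_j$. The edges with $w_{ij}<W_j/(8d)$ have total weight at most $\sum_jW_j/8=W/4$. The edges with $\mu_i>\tau W_i$ have total weight at most $\sum_i\mu_i/\tau=2\nu/\tau$. All other good edges have $z_{ij}=\tau/8$. Using (4),
$$\sum_{i,j}w_{ij}z_{ij}\ge\frac\tau8\Big(W'-\frac W4-\frac{2\nu}\tau\Big)\ge\frac{\tau W}{32}-\frac\beta{16}-\frac\nu4 .$$
Lemmas 3.1 and 3.2 now give $d^{-2/3}W\lesssim\Gamma$.

In both cases $\Gamma>0$, and Lemma 3.3 gives $\Gamma\ge e^{-O(\sqrt{\log n})}W$. Also $W/n\lesssim\Gamma$, with a constant independent of $\varepsilon_0$. We can thus fix $\varepsilon_0$ so that $\varepsilon W\le\Gamma/2$. By Lemma 2.2(i) and the monotonicity of $s$,
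$$E[C]\ge\frac{(1+s(a)-\varepsilon)W+\Gamma}2\ge S(c)W+\frac\Gamma4 .\qquad∎$$

We may take $c=A$ or $c=B$ whenever these numbers lie in $[c_1,c_2]$. Since $S(A)W\ge\alpha_{\rm ROT}(A)Z$ and $S(B)W\ge\alpha_{\rm ROT}(B)M$, this strengthens both forms of Zwick's bound.

## 4 Hardness of larger margins

### 4.1 Background

Trevisan [Tre01] reduces degrees by copying vertices and sampling edges, at a cost of $O(d^{-1/2})$. Our unweighted hardness bound is essentially a consequence of his method, and we include a proof because it takes little extra work. The weighted bound requires a new construction. Buhai et al. [BGH+26] first improved on Trevisan's error, at the point $t_0$. Ghosh [Gho26] did so by charging the sampling error to a quadratic loss caused by disagreement among copies. Lemma 4.4 follows the same principle, with loops providing the loss.

Fix $1/2<c<t_0$. Let $a=2c-1$, $r=r_a$ and $p=(r-a)/(1+r)\in(0,1)$. Then
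$$\Phi_a(f,r)=(1-p)F_f(r)-pF_f(1),\qquad(1-p)r-p=a.$$
Constants in this section depend only on $c$. The numbers $p$ and $r$ can be replaced by nearby rationals at an arbitrarily small cost, and we ignore this rounding.

We use two known theorems. For a function $h$ on $\{\pm1\}^R$, let
$${\rm Stab}_\rho(h)=\sum_{Y\subseteq[R]}\rho^{|Y|}\hat h(Y)^2,\qquad{\rm Inf}_i^{\le k}(h)=\sum_{Y\ni i,\ |Y|\le k}\hat h(Y)^2.$$
The first theorem is the soundness of the O'Donnell–Wu test whose two queries are equal with probability $p$ and $(-r)$-correlated otherwise.

**Theorem 4.1 (O'Donnell and Wu [OW08])** *For every $\varepsilon>0$ there are $k$ and $\eta>0$ such that every $h:\{\pm1\}^R\to[-1,1]$ with $\max_i{\rm Inf}_i^{\le k}(h)\le\eta$ satisfies*
$$-(1-p)\,{\rm Stab}_{-r}(h)-p\,E[h^2]\le s(a)+\varepsilon .$$

A *random $N$-lift* of a multigraph replaces each vertex $i$ by the fiber $\{i\}\times[N]$. Each edge or loop $ij$ is replaced by the $N$ edges joining $(i,t)$ to $(j,\sigma(t))$, where $\sigma$ is a fresh random permutation. Loops count twice in degrees and adjacency matrices.

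**Theorem 4.2 (Chen, Garza-Vargas, Tropp and van Handel [CGTH24])** *Fix $\Delta$. Take a random $n^2$-lift of a multigraph with $n$ vertices and maximum degree at most $\Delta$. With probability $1-o(1)$ as $n\to\infty$, its adjacency matrix has norm at most $3\sqrt\Delta$ on the vectors that sum to zero on every fiber.*

This is a special case of their Theorem 3.9, an effective form of a theorem of Bordenave and Collins [BC19]. It is applied to a polynomial of degree one with $n\times n$ coefficients and one permutation for each edge. The limiting operator is the adjacency operator of a forest, so its norm is at most $2\sqrt\Delta$. The failure probability for an $N$-lift is $O_\Delta(n\log^8n/N)$.

### 4.2 New results

In this subsection $\langle x,y\rangle$ denotes the average of $x_iy_i$. For a symmetric doubly stochastic matrix $P_0$ on a set $V_0$, let
$$\Lambda(x)=-(1-p)\langle x,P_0x\rangle-p\langle x,x\rangle .$$
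We first restate the known hardness of the curve $S$ in a form that keeps the diagonal term.

**Lemma 4.3** *For every $\varepsilon>0$ it is Unique-Games-hard, given $P_0$, to distinguish between the following cases.*

*Yes: $\Lambda(x)\ge a-\varepsilon$ for some $x\in\{\pm1\}^{V_0}$.*

*No: $\Lambda(x)\le s(a)+\varepsilon$ for all $x\in[-1,1]^{V_0}$.*

**Proof.** Apply the reduction of Khot, Kindler, Mossel and O'Donnell [KKMO07], with correlation $-r$, to a unique game with $R$ labels and permutations $\sigma_{vw}$. As usual, the game may be taken to be biregular. The set $V_0$ consists of the pairs $(w,\omega)$, where $w$ is a right vertex and $\omega\in\{\pm1\}^R$. Choose a random left vertex $v$, two independent neighbors $w,w'$, and $(-r)$-correlated strings $\omega,\omega'$. Then $P_0$ is the transition matrix from $(w,\omega\circ\sigma_{vw})$ to $(w',\omega'\circ\sigma_{vw'})$.

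If the game has value at least $1-\delta$, the dictators of an optimal labeling give $\Lambda\ge(1-p)r-p-O(\delta)=a-O(\delta)$.

For any $x\in[-1,1]^{V_0}$, let $h_v(\omega)=E_{w\sim v}\,x(w,\omega\circ\sigma_{vw})$. Then $\langle x,P_0x\rangle=E_v{\rm Stab}_{-r}(h_v)$. Jensen's inequality gives $\langle x,x\rangle\ge E_vE[h_v^2]$.

For fixed $k$ and $\eta$, the decoding argument of [KKMO07] shows that the fraction of $v$ with $\max_i{\rm Inf}_i^{\le k}(h_v)>\eta$ tends to $0$ with the value of the game. That argument uses only the convexity of influences and the bound $\sum_i{\rm Inf}_i^{\le k}\le k$, so it applies to tables with values in $[-1,1]$. Theorem 4.1 now gives the No case. ∎

For a multigraph $H$, possibly with loops, let ${\rm val}_H(x)$ be the average of $-x_ix_j$ over its edges. Let ${\rm int}(H)$ and ${\rm frac}(H)$ be the maxima of ${\rm val}_H$ over $\pm1$ vectors and over $[-1,1]$ vectors, respectively. If there are no loops, both equal $2B-1$.

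**Lemma 4.4** *Let $D$ be a large constant, and let $P_0$ be an instance of Lemma 4.3 with $\varepsilon=1/D$. In randomized polynomial time we can construct a multigraph $H$ of maximum degree at most $6D$, with at least $pD$ loops at each of its $n$ vertices, such that the following hold with probability at least $0.9$.*

*(i) $H$ has $Dn+O(n)$ edges.*

*(ii) In the Yes case, ${\rm int}(H)\ge a-O(1/D)$.*

*(iii) In the No case, ${\rm frac}(H)\le s(a)+O(1/D)$.*

**Proof.** We may assume that $|V_0|$ is large in terms of $D$. Replace each $u\in V_0$ by a cloud of $b=|V_0|^3$ vertices, so that $n=b|V_0|$. For $i$ in the cloud of $u$ and $j$ in the cloud of $v$, let $P(i,j)=P_0(u,v)/b$. Make each ordered pair $(i,j)$ an arc, independently, with probability $(1-p)DP(i,j)$. Let $X$ be the 0-1 matrix of the arcs, and let $Y=X/D-(1-p)P$.

Write $x\in[-1,1]^n$ as $y+z$, where $y$ consists of the cloud averages of $x$. Then $|z_i|\le2$, and
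$$-\frac1D\langle x,Xx\rangle-p\langle x,x\rangle=\Lambda(y)-\langle y,Yy\rangle-\langle z,Yx\rangle-\langle z,Y^{\mathsf T}y\rangle-p\langle z,z\rangle.\tag{8}$$

The sum of $Y$ over a pair of clouds has mean $0$ and variance at most $b$. Hence
$$E\max_y|\langle y,Yy\rangle|\le|V_0|^2\sqrt b/n=o(1).$$
So, with probability $1-o(1)$, we have $|\langle y,Yy\rangle|\le1/D$ for all $y$. Taking $y=1$ shows that there are then $(1-p)Dn+O(n)$ arcs.

Define $\psi(t)=\max_{|\zeta|\le2}(\zeta t-p\zeta^2/2)$. This function is convex and even, and $\psi(t)\le\frac2p\min\{t^2,|t|\}$. The last three terms of (8) add up to at most
$$\frac1n\sum_i\psi((Yx)_i)+\frac1n\sum_i\psi((Y^{\mathsf T}y)_i).\tag{9}$$
For a fixed $x\in\{\pm1\}^n$, the entries $(Yx)_i$ are independent. Bernstein's inequality gives
$$\Pr\big[|(Yx)_i|\ge t\big]\le2e^{-D\min\{t^2,t\}/3}.$$
It follows that $E\exp\big(pD\,\psi((Yx)_i)/12\big)\le3$. The first average in (9) thus exceeds $24/(pD)$ with probability at most $(3/e^2)^n$. Since $6<e^2$, a union bound covers all of $\{\pm1\}^n$, and convexity covers $[-1,1]^n$. The same argument applies to $Y^{\mathsf T}$.

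With probability $1-o(1)$, the left side of (8) is therefore at most $\Lambda(y)+O(1/D)$ for all $x$. It is at least $\Lambda(y)-1/D$ when $z=0$.

Now delete every arc whose tail has out-degree above $2D$ or whose head has in-degree above $2D$. By Chebyshev's inequality, an arc that is present is deleted with probability at most $2/D$. With probability at least $0.98$, at most $100n$ arcs are deleted. Forget the directions, and add $\lceil pD\rceil$ loops at each vertex. The resulting multigraph $H$ has $Dn+O(n)$ edges, and ${\rm val}_H(x)$ differs from the left side of (8) by $O(1/D)$. ∎

It remains to remove the loops. Lifting all of them at random costs $O(D^{-1/2})$. With weights we can do better. Keeping about $\sqrt D$ loops at each vertex cancels the error of the lift, and these few loops can be simulated by small heavy cliques.

**Theorem 4.5** *For every $1/2<c<t_0$ there is a constant $K$ such that, for all sufficiently large $d$, the following tasks are Unique-Games-hard under randomized reductions.*

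*(i) Distinguishing $B\ge c$ from $B\le S(c)+Kd^{-1/2}$ on simple unweighted graphs of maximum degree at most $d$.*

*(ii) Distinguishing $B\ge c$ from $B\le S(c)+Kd^{-2/3}$ on weighted graphs of maximum degree at most $d$.*

**Proof.** We start from the multigraph $H$ of Lemma 4.4 and use $n^2$-lifts. For a vector $x$ on a lift, write $x=\bar x+z$, where $\bar x$ consists of the fiber averages. The adjacency matrix $\mathsf A$ of a lift preserves this decomposition. For a random lift of $H$, or of a fixed subgraph of $H$, Theorem 4.2 shows that with probability $1-o(1)$, all $x$ satisfy
$$\tfrac12x^{\mathsf T}\mathsf Ax\ \ge\ \tfrac12\bar x^{\mathsf T}\mathsf A\bar x-4\sqrt D\,z^{\mathsf T}z.\tag{10}$$
The expected number of loops and repeated edges in such a lift is $O(D^2n)$. With probability $1-o(1)$, their number is therefore $o(n^3)$, and deleting them changes the values below by $o(1)$.

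(i) Let $D=\lfloor d/6\rfloor$. Lift all of $H$ at random, and delete the loops and repeated edges. In the Yes case, an assignment that is constant on fibers has value at least $a-O(1/D)$. In the No case, (10) bounds every value by
$${\rm frac}(H)+O(D^{-1/2})\le s(a)+O(d^{-1/2}).$$

(ii) Let $m=\lceil\sqrt D\rceil$, and choose the largest $D$ with $6Dm\le d$. Then $D=\Theta(d^{2/3})$, and $4m\le pD$ for large $d$. Remove $4m$ loops from each vertex of $H$ and lift the rest at random. Then put $4m$ loops at every vertex of the lift, and call the result $H'$.

The new loops contribute $4m(\bar x^{\mathsf T}\bar x+z^{\mathsf T}z)$ to the sum of $x_ix_j$ over the edges. This covers the error term in (10), so ${\rm val}_{H'}(x)\le{\rm val}_H(\bar x)$. Hence
$${\rm frac}(H')\le{\rm frac}(H),\qquad{\rm int}(H')\ge{\rm int}(H).$$
Delete the loops that came from the random lift.

Next replace each vertex of $H'$ by $m$ twins. Replace each edge $ij$, including each loop, by $m^2$ edges, one for every ordered choice of a twin of $i$ and a twin of $j$. The value of any assignment equals the value in $H'$ of its averages over twins. So this step preserves ${\rm frac}$ and does not decrease ${\rm int}$.

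Loops form a fraction $O(m/D)$ of the edges of $H'$, and only a fraction $1/m$ of their replacements are again loops. Deleting the remaining loops thus changes every value by $O(1/D)$. Merge parallel edges into weighted edges. Each vertex now has at most $6Dm\le d$ neighbors. The optimal value is at least $a-O(1/D)$ in the Yes case, and at most $s(a)+O(1/D)=s(a)+O(d^{-2/3})$ in the No case.

In both parts, finish by adding isolated edges that carry a fraction $K'/D$ of the weight, up to rounding, for a large enough constant $K'$. As $a<1$, this raises the value in the Yes case to at least $a$. It raises the value in the No case by $O(1/D)$. The theorem follows, since the optimal value is $2B-1$. ∎

## 5 Concluding remarks

At every fixed point of the range in which outward rotations improve on hyperplane rounding, the best margin over the O'Donnell–Wu curve at degree $d$ has order $d^{-1/2}$ for simple unweighted graphs and $d^{-2/3}$ for weighted graphs. The upper bounds rest on the hardness of Unique Games under randomized reductions. The algorithm is unconditional and uses only the original relaxation, without triangle inequalities.

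Our constants come from a compactness argument and are uniform only on closed subintervals of $(1/2,t_0)$. In particular, we do not improve the worst case ratio for MAX CUT. It would be interesting to know how the two rates turn into the rate of about $1/d$ of [BGH+26] as $c$ approaches $t_0$. We also do not know whether the margin $\exp(-O(\sqrt{\log n}))$ can be improved, or whether free vertices give similar gains over the optimal MAX NAE-{3}-SAT algorithm of [BHPZ21].
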